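# The Price of Parameter-Agnostic Time-Scale Separation in Distributed Minimax Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent ascent with AdaGrad-type stepsizes solves nonconvex-strongly-concave minimax problems without knowing their parameters. The guarantees for TiAda and its distributed version D-AdaST give $\tilde{\mathcal O}(\epsilon^{-(4+\delta)})$ iterations, after a transient phase that grows rapidly as $\delta\to0$. We determine when this loss is necessary. We prove that **every** deterministic rule that computes bounded stepsizes from stochastic gradient norms pays a factor $\kappa^{4/\delta-\mathcal O(1)}$ for the rate $\epsilon^{-(4+\delta)}$, where $\kappa$ is the condition number. For the rate $\tilde{\mathcal O}(\epsilon^{-4})$ it pays $\exp(\kappa^{\Omega(1)})$. A new analysis shows that D-AdaST attains $\kappa^{4/\delta+\mathcal O(1)}$ on every connected network, without second-order smoothness. The lower bound exploits the boundary of the dual domain. If the dual maximizers stay away from that boundary and second-order smoothness holds, the loss disappears: unmodified D-AdaST with exponents $(1/2,1/3)$ has complexity $\mathcal O(\epsilon^{-4})$, with linear speedup and a polynomial transient time.

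## 1 Introduction

Many learning tasks, such as robust training, take the form $\min_x\max_{y\in\mathcal Y}f(x,y)$ with $f$ nonconvex in $x$ and strongly concave in $y$ (NC-SC). Stochastic gradient descent ascent (GDA) converges on these problems when its dual stepsize exceeds its primal stepsize by a large enough factor (Lin et al., 2020). That factor depends on the condition number $\kappa$, which is rarely known.

TiAda (Li et al., 2023) avoids the need to know it. Its two stepsizes are accumulated squared gradient norms raised to the powers $-\alpha$ and $-\beta$, with $\beta<\alpha$, so their ratio grows by itself. Huang et al. (2024) brought this rule to networks. Their method, D-AdaST, gossips the two accumulators to keep the local stepsizes consistent. They state a complexity of $\tilde{\mathcal O}(\epsilon^{-(4+\delta)})$ after a transient time of order $\kappa^{4/(\alpha-\beta)}$, where $\alpha-\beta=\delta/(4+\delta)$. They also point out that a better rate lengthens the transient phase.

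Minimization has no such trade-off, since untuned AdaGrad-Norm attains $\tilde{\mathcal O}(\epsilon^{-4})$ with polynomial constants (Ward et al., 2020). This leads to the question we study:

*Is the loss $\delta$ due to the analysis, to the particular stepsize formula, or to the use of gradient norms itself?*

**Contributions.** The answer depends on whether the dual maximizer can approach the boundary of $\mathcal Y$.

- Under the assumptions of Huang et al. (2024), the loss is unavoidable for all norm-based stepsize rules, including non-monotone and horizon-dependent ones (Theorem 1). A complexity of $\tilde{\mathcal O}(\kappa^q\epsilon^{-(4+\delta)})$ forces $q\ge4/\delta-7$.

- This bound is tight up to an additive constant in the exponent. We prove that D-AdaST has transient time $\kappa^{1/(\alpha-\beta)+\mathcal O(1)}$ for any convex dual constraint, without second-order smoothness (Theorem 2). The best possible exponent is therefore $4/\delta+\mathcal O(1)$ (Corollary 1).

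- If the dual maximizers keep a positive distance from the boundary and second-order smoothness holds, the loss is only in the analysis. With $(\alpha,\beta)=(1/2,1/3)$, the mean squared primal gradient of D-AdaST over $K$ iterations on $n$ nodes is $\mathcal O(1/\sqrt{nK}+K^{-2/3})$. The leading term does not depend on the graph (Theorem 3).

### 1.1 Related Works

**Complexity of NC-SC problems.** The order $\epsilon^{-4}$ is necessary under bounded variance, already for minimization (Arjevani et al., 2023). Zhang et al. (2026) prove an $\Omega(\kappa\epsilon^{-4})$ bound for zero-respecting minimax algorithms. These bounds allow the parameters to be known, so they do not measure the cost of not knowing them. The global analysis of GDA by Lin et al. (2020) uses a stepsize ratio of order $\kappa^2$. Li et al. (2022) show that order $\kappa$ is necessary and sufficient for local convergence. Ha (2026) shows that $\kappa^2$ is necessary when strong concavity is weakened to the Polyak–Łojasiewicz condition.

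**Parameter-agnostic minimax methods.** Yang et al. (2022) show that GDA with standard adaptive stepsizes can diverge on a quadratic. Our hard instance builds on that instability. The closest works are Li et al. (2023) and Huang et al. (2024). For single-node adaptive GDA on manifolds, Wang et al. (2026) report $\mathcal O(\epsilon^{-6})$, and $\mathcal O(\epsilon^{-4})$ under second-order smoothness. Other methods use more information than gradient norms: Xu et al. (2024) use backtracking, and Zhai et al. (2026) obtain the optimal order with orthogonalized momentum. Thus the order $\epsilon^{-4}$ alone is not new. Our contributions are the tight limit for norm-based GDA and the optimal order, with linear speedup, for D-AdaST itself.

**Techniques.** Hiding the instance from an adaptive stepsize rule is in the spirit of Drori and Shamir (2020). Smoothing a Lyapunov function by infimal convolution follows Davis and Drusvyatskiy (2019). The change of variables behind Theorem 3 comes from decoupling in two-time-scale stochastic approximation (Konda and Tsitsiklis, 2004; Mokkadem and Pelletier, 2006; Han et al., 2024).

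**Notations.** Norms are Euclidean for vectors and spectral for matrices. We write $\mathcal P_{\mathcal Y}$ for the projection onto $\mathcal Y$ and $N_{\mathcal Y}$ for its normal cone. A bar denotes the average over nodes. We set $y^*(x)=\arg\max_{y\in\mathcal Y}f(x,y)$ and $\Phi(x)=f(x,y^*(x))$.

## 2 Distributed Adaptive Minimax Methods

A network of $n$ nodes solves
$$
\min_{x\in\mathbb R^p}\max_{y\in\mathcal Y}\ f(x,y)=\frac1n\sum_{i=1}^nf_i(x,y),\qquad f_i(x,y)=\mathbb E\,F_i(x,y;\xi_i),
$$
where $\mathcal Y\subset\mathbb R^d$ is closed and convex. Node $i$ can sample only the gradients of $F_i$.

### 2.1 A Barrier for All Norm-Based Stepsizes

The barrier appears on a single node, so no tracking protocol can remove it. Consider
$$
x_{k+1}=x_k-a_kg_k^x,\qquad y_{k+1}=\mathcal P_{\mathcal Y}(y_k+b_kg_k^y), \tag{1}
$$
where $g_k^x,g_k^y$ are single-sample stochastic gradients at $(x_k,y_k)$.

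A **norm-based rule** with horizon $K$ chooses $(a_k,b_k)\in[0,1]^2$ as an arbitrary deterministic function of $k$, $K$ and $(\|g_j^x\|,\|g_j^y\|)_{j\le k}$. From the observed norms it also chooses a probability vector $\nu$ on $\{0,\dots,K-1\}$. Its error is
$$
\mathcal E_K=\mathbb E\sum_{k<K}\nu_k\|\nabla\Phi(x_k)\|^2 .
$$

For $L\ge1$, let $\mathcal F(L)$ be the class of single-node problems, started at the origin, that satisfy Assumptions 1–3 below with smoothness $L$, $\mu=1/20$, $C=10$ and $\Delta\le1$. On this class $\kappa=20L$.

**Theorem 1.** *There are absolute constants $c_1,c_2>0$ with the following property. Let $K\ge3$ and $0<\epsilon\le1/60$. Suppose a norm-based rule has $\mathcal E_K\le\epsilon^2$ on all of $\mathcal F(1)$. Then, for*
$$
L=c_1(1+K\epsilon^4)\log K,
$$
*it has $\mathcal E_K\ge c_2L^{-3}$ on some problem in $\mathcal F(L)$.*

**Remark 1.** The definition covers AdaGrad-Norm, TiAda, D-AdaST, gradient clipping, and warm-up or cyclic schedules. Zero stepsizes are allowed, so it also covers alternating updates and inner ascent loops whose lengths are prescribed or computed from the norms. Any fixed bound on the stepsizes can replace $1$, after rescaling the instances.

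### 2.2 The D-AdaST Algorithm

We analyze Algorithm 1 of Huang et al. (2024). All nodes start at a common point of $\mathbb R^p\times\mathcal Y$, with $m_{i,0}^x=m_{i,0}^y=m_0>0$. At iteration $k$, node $i$ samples $g_{i,k}^x,g_{i,k}^y$ at its own iterate. For $z\in\{x,y\}$ it computes
$$
\begin{aligned}
\hat m_{i,k}^z&=m_{i,k}^z+\|g_{i,k}^z\|^2, & m_{i,k+1}^z&=\textstyle\sum_jW_{ij}\hat m_{j,k}^z,\\
a_{i,k}&=\gamma_x\max\{\hat m_{i,k}^x,\hat m_{i,k}^y\}^{-\alpha}, & x_{i,k+1}&=\textstyle\sum_jW_{ij}(x_{j,k}-a_{j,k}g_{j,k}^x),\\
b_{i,k}&=\gamma_y(\hat m_{i,k}^y)^{-\beta}, & \hat y_{i,k}&=\textstyle\sum_jW_{ij}(y_{j,k}+b_{j,k}g_{j,k}^y),
\end{aligned}
$$
and sets $y_{i,k+1}=\mathcal P_{\mathcal Y}(\hat y_{i,k})$. Its error is $\mathcal E_K=\frac1K\sum_{k<K}\mathbb E\|\nabla\Phi(\bar x_k)\|^2$. For $n=1$ and $\gamma_x=\gamma_y=m_0=1$, it is a norm-based rule.

## 3 Convergence Analysis

### 3.1 Assumptions

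**Assumption 1 (Strong concavity).** Each $f_i(x,\cdot)$ is $\mu$-strongly concave on $\mathcal Y$.

**Assumption 2 (Smoothness).** On $\mathbb R^p\times\mathcal Y$: (a) $\nabla_xf_i$ and $\nabla_yf_i$ are $L$-Lipschitz; (b) $\nabla^2_{xy}f_i$ and $\nabla^2_{yy}f_i$ exist and are $L$-Lipschitz. We put $\kappa=L/\mu$.

**Assumption 3 (Boundedness).** Samples are independent across nodes and iterations. The stochastic partial gradients are unbiased and have norm at most $C$. Also $\Delta:=\sup\Phi-\inf\Phi<\infty$.

**Assumption 4 (Connectivity).** $W$ is nonnegative and doubly stochastic, and $\rho_W:=\|W-\mathbf 1\mathbf 1^T/n\|^2<1$.

**Remark 2.** These are the hypotheses of Huang et al. (2024), who use $\Delta<\infty$ in their Lemma 3. Their proof also uses smoothness of $y^*$, which can fail at the boundary. In Lemma 8 below, for example, $y^*(x)=\max\{x,0\}$ near the origin. We therefore do not rely on their convergence theorem.

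The next assumption is a uniform version of the interior condition of Li et al. (2023). Only Theorem 3 needs it.

**Assumption 5 (Margin).** For some $\ell>0$ and every $x$, the ball of radius $\ell$ around $y^*(x)$ lies in $\mathcal Y$.

### 3.2 Main Results

The symbols $\lesssim$ and $\mathcal O_*(\cdot)$ hide a polynomial, with absolute degree and coefficients, in
$$
n,\ (1-\rho_W)^{-1},\ L,\ \mu^{-1},\ C,\ \Delta,\ m_0^{\pm1},\ \gamma_x^{\pm1},\ \gamma_y^{\pm1},
$$
and also in $\ell^{-1}$ under Assumption 5. This polynomial does not depend on $K$, $\alpha$ or $\beta$.

**Theorem 2.** *Suppose Assumptions 1, 2(a), 3 and 4 hold. Let $0<\beta\le1/2$ and $\beta<\alpha<1$. For all $K\ge3$, D-AdaST satisfies*
$$
\mathcal E_K\lesssim\frac{\log K}{K^{1-\alpha}}+\frac1{K^\beta}+\frac1K\Big(\frac{4\kappa\gamma_x}{\gamma_y}\Big)^{\frac1{\alpha-\beta}} .
$$

For $0<\delta\le1$, let $q^*(\delta)$ be the infimum of the $q\ge0$ for which there are a constant $A$ and norm-based rules, one for each horizon, such that
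$$
\mathcal E_K\le A(\log K)^A\,(L^q/K)^{2/(4+\delta)}\quad\text{on }\mathcal F(L),\text{ for all }L\ge1,\ K\ge3. \tag{2}
$$
This is the parameter-agnostic complexity $\tilde{\mathcal O}(\kappa^q\epsilon^{-(4+\delta)})$.

**Corollary 1.**

*(a) We have $4/\delta-7\le q^*(\delta)\le4/\delta+\mathcal O(1)$, and D-AdaST attains the upper bound.*

*(b) Suppose norm-based rules satisfy $\mathcal E_K\le\Gamma(L)(\log K)^A/\sqrt K$ on $\mathcal F(L)$ for all $L\ge1$ and $K\ge3$, where $A\ge0$. Then $\Gamma(L)\ge\exp(cL^{1/(2A+1)})$ for some $c>0$ and all large $L$.*

**Remark 3 (The cost comes from not knowing $\kappa$).** If $\kappa$ is known, one can take $\alpha=\beta=1/2$ and $\gamma_y\ge4\kappa\gamma_x$. The proof of Theorem 2 then has no first phase and gives $\mathcal E_K\lesssim\log K/\sqrt K$.

**Theorem 3.** *Suppose Assumptions 1–5 hold, and let $\alpha=1/2$, $\beta=1/3$. For all $\gamma_x,\gamma_y,m_0>0$ and $K\ge1$, D-AdaST satisfies*
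$$
\mathcal E_K\le\frac{4C}{\sqrt K}\Big(\frac\Delta{\gamma_x}+\frac{12\gamma_x\kappa^3L}{n}\Big)+\mathcal O_*(K^{-2/3}).
$$

**Remark 4 (Optimal order and network independence).** Every choice of $\gamma_x,\gamma_y$ gives complexity $\mathcal O(\epsilon^{-4})$ without a logarithm. Taking $\gamma_x=\sqrt n$ gives the leading term $\mathcal O(1/\sqrt{nK})$, which involves neither $\rho_W$ nor $\ell$. The remainder is dominated after polynomially many iterations. By Corollary 1(b), Assumption 5 cannot be dropped. We do not claim that the power of $\kappa$ is optimal.

## 4 Conclusion

For GDA with norm-based stepsizes, the parameter-agnostic rate $\epsilon^{-(4+\delta)}$ costs a factor $\kappa^{4/\delta\pm\mathcal O(1)}$, and D-AdaST achieves this trade-off. With a dual margin and second-order smoothness, the same algorithm has the optimal order and linear speedup. The lower bound concerns deterministic scalar rules applied to single samples. It does not cover momentum, minibatch averages or coordinate-wise stepsizes.

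## References

- Arjevani, Y., Carmon, Y., Duchi, J., Foster, D., Srebro, N., and Woodworth, B. (2023). Lower bounds for non-convex stochastic optimization. *Math. Program.*, 199.
- Davis, D. and Drusvyatskiy, D. (2019). Stochastic model-based minimization of weakly convex functions. *SIAM J. Optim.*, 29.
- Drori, Y. and Shamir, O. (2020). The complexity of finding stationary points with stochastic gradient descent. *ICML*.
- Ha, J. (2026). Stochastic gradient descent ascent is suboptimal for nonconvex-PŁ min-max games. arXiv:2610.07814.
- Han, Y., Li, X., and Zhang, Z. (2024). Finite-time decoupled convergence in nonlinear two-time-scale stochastic approximation. arXiv preprint.
- Huang, Y., Li, X., Shen, Y., He, N., and Xu, J. (2024). Achieving near-optimal convergence for distributed minimax optimization with adaptive stepsizes. arXiv:2406.02939.
- Konda, V. and Tsitsiklis, J. (2004). Convergence rate of linear two-time-scale stochastic approximation. *Ann. Appl. Probab.*, 14.
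- Li, H., Farnia, F., Das, S., and Jadbabaie, A. (2022). On convergence of gradient descent ascent: a tight local analysis. *ICML*.
- Li, X., Yang, J., and He, N. (2023). TiAda: a time-scale adaptive algorithm for nonconvex minimax optimization. *ICLR*.
- Lin, T., Jin, C., and Jordan, M. (2020). On gradient descent ascent for nonconvex-concave minimax problems. *ICML*.
- Mokkadem, A. and Pelletier, M. (2006). Convergence rate and averaging of nonlinear two-time-scale stochastic approximation algorithms. *Ann. Appl. Probab.*, 16.
- Wang, H., He, C., and Jiang, B. (2026). Adaptive single-loop methods for stochastic minimax optimization on Riemannian manifolds. arXiv:2602.09840.
- Ward, R., Wu, X., and Bottou, L. (2020). AdaGrad stepsizes: sharp convergence over nonconvex landscapes. *JMLR*, 21.
- Xu, Q., Zhang, X., Aybat, N. S., and Gürbüzbalaban, M. (2024). A stochastic GDA method with backtracking for solving nonconvex (strongly) concave minimax problems. arXiv preprint.
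- Yang, J., Li, X., and He, N. (2022). Nest your adaptive algorithm for parameter-agnostic nonconvex minimax optimization. *NeurIPS*.
- Zhai, Z., Wang, X., Yan, W., Ding, L., and Zhang, Y.-J. A. (2026). Orthogonal updates for the win: towards accelerated adaptive minimax optimization. arXiv:2611.11387.
- Zhang, S., Wu, Q., and Yang, J. (2026). Tight lower bounds for stochastic nonconvex-strongly-concave minimax optimization. arXiv:2609.35206.

## A Proof of the Main Results

**Proof sketch.** For Theorem 1, we make all gradient norms equal to one, so the rule uses a single schedule on three test problems. The first problem forces the primal variable to move quickly. The second forces the dual variable to move slowly, because projection turns dual noise into primal bias. The third is unstable under every such schedule. For Theorem 2, we build a Lyapunov function that works once the stepsize ratio reaches $4\kappa$. For Theorem 3, a change of variables cancels the dual tracking error to first order.

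### A.1 Supporting Lemmas

For $z=(x,y)\in\mathbb R^p\times\mathcal Y$, put $\partial(z)=\nabla_yf(z)-N_{\mathcal Y}(y)$. Thus $\nabla_yf(z)\in\partial(z)$ and $0\in\partial(x,y^*(x))$.

**Lemma 1.** *Under Assumptions 1, 2(a) and 3, $\mathcal Y$ has diameter at most $2C/\mu$, $y^*$ is $\kappa$-Lipschitz, and $\nabla\Phi(x)=\nabla_xf(x,y^*(x))$ is $2\kappa L$-Lipschitz. For $w\in\partial(z)$ and $w'\in\partial(z')$,*
$$
\langle\nabla_xf(z)-\nabla_xf(z'),x-x'\rangle-\langle w-w',y-y'\rangle\ge\mu\|y-y'\|^2-L\|x-x'\|^2, \tag{3}
$$
$$
\mu\|y-y^*(x)\|\le\|w\|,\qquad\|\nabla\Phi(x)\|\le\|\nabla_xf(z)\|+\kappa\|w\|. \tag{4}
$$

*Proof.* The diameter bound follows from strong concavity and $\|\nabla_yf\|\le C$. The claims on $y^*$ and $\Phi$ are Lemma 4.3 of Lin et al. (2020). Inequality (3) holds because $f+\frac L2\|x\|^2+\frac\mu2\|y\|^2$ is convex-concave and $N_{\mathcal Y}$ is monotone. Taking $z'=(x,y^*(x))$ and $w'=0$ gives (4). ∎

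**Lemma 2.**

*(a) Let $0\le h_k\le C^2$, $m_k=m_0+\sum_{j<k}h_j$ and $0\le s<1$. Then*
$$
\sum_{k<K}h_km_k^{-s}\le\frac{(KC^2)^{1-s}}{1-s}+C^2m_0^{-s}.
$$

*(b) If $U_k\in[0,U]$ and $a_k>0$ is nonincreasing, then $\sum_{k=j}^{K-1}(U_k-U_{k+1})/a_k\le U/a_{K-1}$.*

*Proof.* In (a), replacing $m_k$ by $m_{k+1}$ changes the sum by at most $C^2m_0^{-s}$. The new sum is at most $\int_0^{KC^2}t^{-s}dt$. Part (b) is summation by parts. ∎

### A.2 Key Lemmas

Assumptions 1, 2(a), 3 and 4 are in force, and $\mathbb E_k$ conditions on the samples drawn before iteration $k$. Put $h_k^z=\frac1n\sum_i\|g_{i,k}^z\|^2$, so that $\bar m_k^z=m_0+\sum_{j<k}h_j^z$. The quantities
$$
u_k=\bar m_k^y,\qquad v_k=\max\{\bar m_k^x,\bar m_k^y\},\qquad a_k=\gamma_xv_k^{-\alpha},\qquad b_k=\gamma_yu_k^{-\beta}
$$
are determined by the past. With $\rho=\sqrt{\rho_W}$ and $\varrho=(1+\rho)/2$, define
$$
H_k^z=\sum_{j\le k}\varrho^{k-j}h_j^z,\qquad H_k=H_k^x+H_k^y,\qquad\omega_k(s)=H_kv_k^{-s}+H_k^yu_k^{-s},
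$$
and let $\omega_k=\omega_k(2\beta)$. Then $H_k\lesssim1$. Since $u_k$ and $v_k$ are nondecreasing, exchanging sums and applying Lemma 2(a) gives, on every sample path,
$$
\sum_{k<K}\omega_k(s)\lesssim K^{1-s}\qquad(0\le s\le2/3). \tag{5}
$$

**Lemma 3 (Average system).** *Let $\bar z_k=(\bar x_k,\bar y_k)$. Define $G_k^x,G_k^y$ by $\bar x_{k+1}=\bar x_k-a_kG_k^x$ and $\frac1n\sum_i\hat y_{i,k}=\bar y_k+b_kG_k^y$. Then $G_k^z=\nabla_zf(\bar z_k)+\zeta_k^z+e_k^z$, where*
$$
\mathbb E_k\zeta_k^z=0,\qquad\mathbb E_k\|\zeta_k^z\|^2\le\mathbb E_kh_k^z/n,\qquad\|e_k^z\|^2\lesssim\omega_k,\qquad\|G_k^z\|^2\lesssim h_k^z .
$$
*Moreover, for every $i$ and every $y'\in\mathcal Y$,*
$$
\|\nabla_zf(\bar z_k)\|^2\lesssim\mathbb E_k[h_k^z+\omega_k], \tag{6}
$$
$$
\|\hat y_{i,k}-\bar y_k\|^2+\|\bar y_{k+1}-\bar y_k\|^2\lesssim b_k^2H_k^y, \tag{7}
$$
$$
\|\bar y_{k+1}-y'\|^2\le\|\bar y_k-y'\|^2+2b_k\langle G_k^y,\bar y_k-y'\rangle+\mathcal O_*(b_k^2H_k^y). \tag{8}
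$$

*Proof.* Unrolling the accumulator recursion gives $|\hat m_{i,k}^z-\bar m_k^z|\le nH_k^z$. Both numbers are at least $m_0$, so each is $\mathcal O_*(1)$ times the other. By the mean value theorem,
$$
|a_{i,k}/a_k-1|\lesssim H_k/v_k,\qquad|b_{i,k}/b_k-1|\lesssim H_k^y/u_k. \tag{9}
$$

For a family of vectors indexed by the nodes, write $[x]=(\sum_i\|x_i-\bar x\|^2)^{1/2}$. Gossip contracts $[\,\cdot\,]$ by the factor $\rho$. Projection does not increase it, because it does not increase pairwise distances. Hence
$$
[x_k]\lesssim\sum_{j\le k}\rho^{k-j}a_j\sqrt{h_j^x},\qquad[y_k]+[\hat y_k]\lesssim\sum_{j\le k}\rho^{k-j}b_j\sqrt{h_j^y}.
$$
The ratios $a_j/a_k$ and $b_j/b_k$ are at most $1+(k-j)C^2/m_0$, and $(1+l)\rho^l\lesssim\varrho^l$. Cauchy–Schwarz then gives
$$
[x_k]^2\lesssim a_k^2H_k^x,\qquad[y_k]^2+[\hat y_k]^2\lesssim b_k^2H_k^y. \tag{10}
$$

Set $\zeta_k^z=\frac1n\sum_i(g_{i,k}^z-\nabla_zf_i(x_{i,k},y_{i,k}))$. Its two properties follow from unbiasedness and independence. The bounds on $e_k^z$ and $G_k^z$ follow from (9), (10) and Assumption 2(a). They imply (6), since $\nabla_zf(\bar z_k)=\mathbb E_k[G_k^z-e_k^z]$.

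For (7), use (10), nonexpansiveness and $\bar y_k\in\mathcal Y$. For (8), expand the right side of
$$
\|\bar y_{k+1}-y'\|^2\le\tfrac1n\textstyle\sum_i\|\hat y_{i,k}-y'\|^2=\|\bar y_k+b_kG_k^y-y'\|^2+\tfrac1n[\hat y_k]^2 .\qquad∎
$$

By Lemma 1, the oscillation of $f$ is at most $\Delta+2C^2/\mu$. Add a constant so that $\inf f=0$. For $r\ge4\kappa$ and $M=22\kappa L^2$, define
$$
V_r(z)=\min_{z',\ w'\in\partial(z')}\Big\{2Lf(z')+\tfrac12\|\nabla_xf(z')\|^2+\tfrac r2\|w'\|^2+\tfrac M2\|x-x'\|^2+\tfrac M{2r}\|y-y'\|^2\Big\}.
$$
The minimum is attained because the graph of $\partial$ is closed and the objective is coercive.

**Lemma 4 (Lyapunov function).** *Uniformly in $r,r'\ge4\kappa$, we have $0\le V_r\lesssim1$ and $|V_{r'}-V_r|\lesssim|\log(r'/r)|$. If $(\hat z,\hat w)$ attains $V_r(z)$, then*
$$
S:=M\big[\langle\nabla_xf(z),x-\hat x\rangle-\langle\nabla_yf(z),y-\hat y\rangle\big]
$$
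*satisfies $\|\nabla\Phi(x)\|^2+\|z-\hat z\|^2\lesssim S$.*

*Proof.* The candidate $z'=(x,y^*(x))$, $w'=0$ gives $V_r\lesssim1$. All five terms are nonnegative, so $V_{r'}\le\max\{r'/r,r/r'\}V_r$. These two facts give the bound on $|V_{r'}-V_r|$.

Put $\hat g=\nabla_xf(\hat z)$ and $\mathcal D=L\|\hat g\|^2+\frac12\mu r^2\|\hat w\|^2$. We test minimality in two ways.

*First variation.* Move $\hat x$ to $\hat x+t(x-\hat x)$, keeping $\hat y$ and the normal vector $\nabla_yf(\hat z)-\hat w$ fixed. The first three terms increase by at most $t\|x-\hat x\|(3L\|\hat g\|+rL\|\hat w\|)+\mathcal O(t^2)$. Letting $t\downarrow0$ gives $M\|x-\hat x\|\le3L\|\hat g\|+rL\|\hat w\|$. By Cauchy–Schwarz, $M^2\|x-\hat x\|^2\le11\kappa L\mathcal D$. Equivalently,
$$
ML\|x-\hat x\|^2\le\mathcal D/2. \tag{11}
$$

*Second variation.* For $0<t<1/L$, let $z_t$ be the saddle point on $\mathbb R^p\times\mathcal Y$ of the strongly convex-concave function
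$$
f(x',y')+\tfrac1{2t}\|x'-\hat x\|^2-\tfrac1{2rt}\|y'-\hat y\|^2 .
$$
Then $x_t=\hat x-tg_t$ and $y_t=\hat y+rtw_t$, where $g_t=\nabla_xf(z_t)$ and $w_t\in\partial(z_t)$. Put $\eta_t=\|g_t-\hat g\|^2+r\|w_t-\hat w\|^2$. Inequality (3) for $z_t$ and $\hat z$ reads
$$
\tfrac12(\|g_t\|^2+r\|w_t\|^2)-\tfrac12(\|\hat g\|^2+r\|\hat w\|^2)+\tfrac12\eta_t\le t(L\|g_t\|^2-\mu r^2\|w_t\|^2).
$$
In particular, $w_t$ stays bounded as $t\downarrow0$. Since $\nabla_yf(\hat z)-\hat w\in N_{\mathcal Y}(\hat y)$,
$$
f(z_t)-f(\hat z)\le-t\langle\hat g,g_t\rangle+rt\langle\hat w,w_t\rangle+\mathcal O(t^2).
$$
Comparing the candidate $(z_t,w_t)$ with the minimizer gives
$$
\begin{aligned}
\tfrac12\eta_t\le t\big[&L\|g_t\|^2-\mu r^2\|w_t\|^2-2L\langle\hat g,g_t\rangle+2Lr\langle\hat w,w_t\rangle\\
&+M\langle g_t,x-\hat x\rangle-M\langle w_t,y-\hat y\rangle\big]+\mathcal O(t^2).
\end{aligned}
$$
Thus $\eta_t\to0$. Divide by $t$ and pass to the limit. Using $r\mu\ge4L$, we obtain
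$$
M[\langle\hat g,x-\hat x\rangle-\langle\hat w,y-\hat y\rangle]\ge L\|\hat g\|^2+r(r\mu-2L)\|\hat w\|^2\ge\mathcal D .
$$

Now (3) for $z$ and $\hat z$, together with (11), gives $S\ge\mathcal D/2+M\mu\|y-\hat y\|^2$. By Lemma 1, $\|\nabla\Phi(x)\|\le\|\hat g\|+\kappa\|\hat w\|+2\kappa L\|x-\hat x\|$. These two inequalities and (11) prove the last claim. ∎

For the exponents $(\alpha,\beta)=(1/2,1/3)$, put $\tau_k=a_k/b_k$. Since $u_k\le v_k$,
$$
\tau_k\lesssim v_k^{-1/6},\qquad\tau_k^2\lesssim b_k,\qquad(a_k^2+a_k\tau_k)H_k\lesssim\omega_k,\qquad\omega_k\lesssim b_k^2\lesssim1. \tag{12}
$$
Write $y_k^*=y^*(\bar x_k)$, $d_k=\bar y_k-y_k^*$ and $D_k=\|d_k\|^2\lesssim1$.

**Lemma 5 (Dual tracking error).** *For $(\alpha,\beta)=(1/2,1/3)$, the quantity $\varepsilon_k=D_k^2+b_kD_k+\omega_k$ satisfies $\sum_{k<K}\mathbb E\varepsilon_k\lesssim K^{1/3}$.*

*Proof.* We have $\|y_{k+1}^*-y_k^*\|\lesssim a_k\sqrt{H_k}$. With (7) and (8), this gives
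$$
D_{k+1}\le D_k+2b_k\langle G_k^y,d_k\rangle+\mathcal O_*(a_k\sqrt{H_k}\,\|d_k\|+\omega_k).
$$
By (3), $\langle\nabla_yf(\bar z_k),d_k\rangle\le-\mu D_k$. Young's inequality and (12) yield $D_{k+1}\le D_k+Z_k$, where
$$
Z_k=-\mu b_kD_k+2b_k\langle\zeta_k^y,d_k\rangle+\Gamma_0\,\omega_k
$$
for a constant $\Gamma_0\lesssim1$. Summing expectations and using (5) gives $\sum_{k<K}\mathbb E[b_kD_k]\lesssim K^{1/3}$.

By (4) and (6), $b_k^2D_k\lesssim\mathbb E_k\omega_k$. Hence $\mathbb E_kZ_k^2\lesssim D_k\mathbb E_k\omega_k+\mathbb E_k\omega_k^2$. Square the inequality $0\le D_{k+1}\le D_k+Z_k$, then apply Young's inequality and $\omega_k\lesssim b_k^2$:
$$
\begin{aligned}
\mathbb E_kD_{k+1}^2&\le(1-2\mu b_k)D_k^2+\mathcal O_*(D_k\mathbb E_k\omega_k+\mathbb E_k\omega_k^2)\\
&\le(1-\mu b_k)D_k^2+\mathcal O_*(b_k\mathbb E_k\omega_k).
\end{aligned}
$$
Divide by $b_k$ and sum. Lemma 2(b), the bound $1/b_{K-1}\lesssim K^{1/3}$ and (5) finish the proof. ∎

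### A.3 Proof of Theorem 1

In this subsection $\lambda=1/20$ and all implied constants are absolute. Let $(a_k,b_k)$ and $\nu$ be the stepsizes and weights that the rule produces when every observed norm equals one. For a set of iterations, we call $\sum a_k$ its *primal time* and $\sum b_k$ its *dual time*.

**Lemma 6 (Hiding the instance).** *Suppose $f$ satisfies Assumptions 1 and 2 with $\mu=\lambda$, $L\ge1$ and $\Delta\le1$. Suppose it has an unbiased gradient oracle with finitely many values at each point and $\|g^x\|,\|g^y\|\le1/2$. Then there is a problem in $\mathcal F(L)$ on which the rule has the same error as (1) has on $f$ with the fixed schedule $(a_k,b_k)$ and weights $\nu$.*

*Proof.* Add coordinates $x_\circ\in\mathbb R$ and $y_\circ\in[-1,1]$, and let $f^+=f-\frac\lambda2y_\circ^2$. This leaves $\Phi$ unchanged. Return
$$
g_\circ^x=\pm\sqrt{1-\|g^x\|^2},\qquad g_\circ^y=\pm\sqrt{1-\|g^y\|^2},
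$$
with the signs drawn so that the conditional means are $0$ and $-\lambda y_\circ$. Both gradient norms now equal one. The original coordinates therefore follow (1) with the fixed schedule.

It remains to realize this oracle by sample functions. Only finitely many points $z_m$ are reachable in $K$ steps. Let $\zeta_m(\xi)$ be the noise at $z_m$, which has mean zero and norm at most $3$. Put
$$
F(z;\xi)=f^+(z)+\sum_m\langle\zeta_m(\xi),z-z_m\rangle\,(1-\|z-z_m\|^2/\eta^2)_+^2,
$$
with $\eta$ so small that the supports are disjoint. Then $\mathbb EF=f^+$ and $\nabla F(z_m;\xi)$ is the required oracle output. Also $\|\nabla F\|\le1+2\cdot3\le10$. ∎

For each $k$, let $I_k$ be the shortest interval $\{k^-,\dots,k-1\}$ with primal time at least $1$. Its primal time is less than $2$. If no such interval exists, put $I_k=\emptyset$.

**Lemma 7 (The primal variable must be fast).** *The indices $k$ with $1\le|I_k|\le3200K\epsilon^2$ have $\nu$-weight at least $1/2$.*

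*Proof.* Fix $j$, and let $\mathcal J_j$ be the set of $k\in[j,K-1]$ with $\sum_{i=j}^{k-1}a_i\le2$. Take $f=\lambda(\sin x-y^2/2)$, with $\mathcal Y=[-1,1]$ and no noise.

Each map $x\mapsto x-\lambda a_i\cos x$ is a bijection of $\mathbb R$, so some initial point gives $x_j=0$. A translation of $f$ moves that initial point to the origin. For $k\in\mathcal J_j$ we have $|x_k|\le2\lambda$, and hence $\Phi'(x_k)^2\ge\lambda^2/2$. By Lemma 6,
$$
\nu(\mathcal J_j)\le800\epsilon^2\le1/4 .
$$
Indices with $I_k=\emptyset$ lie in $\mathcal J_0$. Moreover, $j\in I_k$ implies $k\in\mathcal J_j$, so $\sum_k\nu_k|I_k|\le800K\epsilon^2$. Markov's inequality completes the proof. ∎

Fix a smooth odd function $\sigma$ that equals $t$ on $[0,1]$, is constant on $[2,\infty)$, and satisfies $0\le\sigma'\le1$ and $|\sigma''|\le2$.

**Lemma 8 (The dual variable must be slow).** *There is a set of indices of $\nu$-weight at least $1/4$ such that, for each $k$ in it, $I_k$ contains an interval with dual time less than $2$ and primal time at least $c/(1+K\epsilon^4)$.*

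*Proof.* Take
$$
f=\lambda\big(\tfrac12\sigma(x)^2+\sigma(x)y-\tfrac12y^2\big),\qquad\mathcal Y=[0,1].
$$
Add noise $\lambda\xi_k$ to the dual gradient, where the $\xi_k$ are independent fair signs. Lemma 6 applies with $L=1$. Starting from the origin, $p_k=-x_k$ stays in $[0,1]$, and
$$
p_{k+1}=(1-\lambda a_k)p_k+\lambda a_ky_k,\qquad y_{k+1}=\big((1-\lambda b_k)y_k+\lambda b_k(\xi_k-p_k)\big)_+ .
$$
Also $|\Phi'(x_k)|=\lambda p_k$. By Markov's inequality and Lemma 7, a set of weight at least $1/4$ satisfies both $1\le|I_k|\le3200K\epsilon^2$ and $\mathbb Ep_k\le2\epsilon/\lambda$.

Fix such a $k$. Since $\prod_{j\in I_k}(1-\lambda a_j)\ge1-2\lambda$, the first recursion gives
$$
p_l\le2p_k\quad(l\in I_k),\qquad\sum_{j\in I_k}a_jy_j\le2p_k/\lambda. \tag{13}
$$

Suppose $i<j$ lie in $I_k$ and $\sum_{l=i}^{j-1}b_l\ge1$. For $i\le l<j$, put $w_l=\lambda b_l\prod_{l<m<j}(1-\lambda b_m)$. Then $\lambda/2\le\sum_lw_l\le1$. Unrolling the second recursion and using $y_j\ge0$ gives
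$$
y_j\ge\Big(\sum_lw_l\xi_l\Big)_+-2p_k .
$$
Khintchine's inequality states that $\mathbb E|\sum_lw_l\xi_l|\ge\|w\|/\sqrt3$. With symmetry and Cauchy–Schwarz, it yields
$$
\mathbb Ey_j\ge\frac\lambda{7\sqrt{j-i}}-2\mathbb Ep_k. \tag{14}
$$

Split $I_k$ from left to right into intervals $B_1,\dots,B_m$, closing each as soon as its dual time reaches $1$. Every interval has dual time less than $2$, and all except possibly the last have dual time at least $1$. Let $A_t$ be the primal time of $B_t$, and put $N_t=|B_{t-1}|+|B_t|$ for $t\ge2$.

Apply (14) to each $j\in B_t$ with $i=\min B_{t-1}$. Multiply by $a_j$, sum, and use (13). We obtain
$$
\sum_{t\ge2}A_tN_t^{-1/2}=\mathcal O(\epsilon),\qquad\text{while}\qquad\sum_{t\ge2}N_t\le2|I_k|=\mathcal O(K\epsilon^2).
$$
By Hölder's inequality, $\sum_{t\ge2}A_t^{2/3}=\mathcal O((K\epsilon^4)^{1/3})$. With $A_*=\max_tA_t$, it follows that
$$
1\le\sum_tA_t\le A_*+\mathcal O\big((K\epsilon^4A_*)^{1/3}\big).
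$$
Thus $A_*\ge c/(1+K\epsilon^4)$. ∎

**Lemma 9 (An unstable problem).** *For each $\Lambda\ge16$ there is an instance satisfying the hypotheses of Lemma 6 with $L=\mathcal O(\Lambda)$ and having the following property. If $I_k$ contains an interval with dual time less than $2$ and primal time greater than $160\log K/\Lambda$, then $\|\nabla\Phi\|\ge c\Lambda^{-3/2}$ at iterate $k$ on every sample path.*

*Proof.* The instance has a fast unstable primal block $x\in\mathbb R^3$. It also has a slow primal coordinate $t$, which records excursions of $x$ even if the schedule later corrects them.

*Construction.* We use three auxiliary functions.

- Let $\phi(0)=0$, and let $\phi'$ interpolate linearly through $(0,0)$, $(3,-\frac32)$, $(4,5)$, $(3\Lambda,5)$ and $(3\Lambda+1,0)$, and vanish afterwards.
- Let $\chi$ be smooth, equal to $0$ on $[0,1]$ and to $1/4$ on $[2,\infty)$, with $0\le\chi'\le1/2$.
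- Let $Q(X)=\sqrt\Lambda\,\sigma(\|X\|/\sqrt\Lambda)\,X/\|X\|$. Then $Q(X)=X$ for $\|X\|\le4$, $\|Q\|\le2\sqrt\Lambda$, $\|DQ\|\le1$ and $\|D^2Q\|=\mathcal O(\Lambda^{-1/2})$.

For $X,Y\in\mathbb R^3$ with $\|Y\|\le3$, and $T\in\mathbb R$, put
$$
\hat f(X,T,Y)=\lambda\big[\phi(\|X\|)+\langle Q(X),Y\rangle-\tfrac12\|Y\|^2-\cos(T-\chi(\|X\|))\big].
$$
Define $f(x,t,y)=\Lambda^{-1}\hat f(\Lambda x,\sqrt\Lambda\,t,\sqrt\Lambda\,y)$ on the corresponding dual ball. The oracle adds $\pm\lambda e$ to $\nabla_xf$ with a fair sign, where $e=e(x,y)$ is a unit vector orthogonal to both $x$ and $y$.

We check the hypotheses of Lemma 6. We have $\nabla^2_{yy}f=-\lambda I$. The gradient of $f$ and the block $\nabla^2_{yx}f=\lambda\sqrt\Lambda\,DQ(\Lambda x)$ are $\mathcal O(\Lambda)$-Lipschitz. The primal and dual oracle outputs have norms at most $10\lambda=1/2$ and $3\lambda$. Finally, $\Delta\le\lambda(15\Lambda+6\sqrt\Lambda+5)/\Lambda\le1$.

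In the capital variables, (1) becomes
$$
\begin{aligned}
X_{j+1}&=X_j-\Lambda a_j(\nabla_X\hat f\pm\lambda e_j),\\
T_{j+1}&=T_j-\lambda a_j\sin(T_j-\chi(\|X_j\|)),\\
Y_{j+1}&=\pi_j\big(Y_j+\lambda b_j(Q(X_j)-Y_j)\big),
\end{aligned}
$$
where $\pi_j\in(0,1]$ is the factor due to projection. In particular, $\|X_{j+1}-X_j\|\le\Lambda a_j/2$.

*An invariant region.* By induction, $T_j\in[0,1/4]$ and
$$
T_{j+1}=(1-s_j)T_j+s_j\chi(\|X_j\|)\quad\text{for some }s_j\in[\lambda a_j/2,\lambda a_j]. \tag{15}
$$
If $2\Lambda\le\|X_j\|\le3\Lambda$, then $\langle\nabla_X\hat f,X_j\rangle\ge2\lambda\|X_j\|$. In that case
$$
\|X_{j+1}\|^2\le\|X_j\|^2-4\lambda\Lambda a_j\|X_j\|+\Lambda^2a_j^2/4\le\|X_j\|^2 .
$$
Since a step has length at most $\Lambda/2$, we always have $\|X_j\|\le3\Lambda$.

*An excursion occurs.* Let $\{j_0,\dots,j_1-1\}$ be the given interval. Suppose that $\|X_j\|\le3$ for all $j_0\le j\le j_1$. On these iterations $\nabla_X\hat f=\lambda(Y_j-P_jX_j)$, with a scalar $P_j\ge\frac12-\frac18=\frac38$.

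Put $\theta_j=\lambda\Lambda a_j$. Because $e_j\perp X_j,Y_j$, the Gram matrix $\Sigma_j$ of $(X_j,Y_j)$ satisfies
$$
\Sigma_{j+1}=M_j\Sigma_jM_j^T+\begin{pmatrix}\theta_j^2&0\\0&0\end{pmatrix},\qquad M_j=\begin{pmatrix}1+\theta_jP_j&-\theta_j\\ \pi_j\lambda b_j&\pi_j(1-\lambda b_j)\end{pmatrix}.
$$
In particular, $\theta_j\le\|X_{j+1}\|\le3$.

Apply consecutive matrices $M_l$ from the interval to the vector $(1,0)^T$. By induction, the result $(\eta,\eta')$ has nondecreasing $\eta$ and satisfies $0\le\eta'\le\lambda\eta\sum b_l\le\eta/10$, where the sum runs over the steps applied so far. Each step therefore multiplies $\eta$ by at least $1+\theta_l/4$.

Unrolling the Gram recursion and using Cauchy–Schwarz,
$$
3\ge\|X_{j_1}\|\ge\frac1{\sqrt K}\sum_j\theta_j\prod_{l>j}\Big(1+\frac{\theta_l}4\Big)=\frac4{\sqrt K}\Big(\prod_j\Big(1+\frac{\theta_j}4\Big)-1\Big),
$$
with all indices in the interval. Since $1+\theta_j/4\ge\exp(\theta_j/8)$, we get $\exp(\sum_j\theta_j/8)\le1+\sqrt K\le K$. This contradicts the assumed primal time. Hence $\|X_j\|>3$ for some $j\in[k^-,k]$.

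*The excursion leaves a gradient.* The function $\max_Y\{\langle Q(X),Y\rangle-\frac12\|Y\|^2\}$ is nondecreasing in $r=\|X\|$, with derivative $\min\{r,3\}$ for $r\le4$. The radial component of $\nabla_x\Phi$ is therefore at least $3\lambda/8$ when $1\le r\le3\Lambda$ and $T\in[0,1/4]$. This settles the case $\|X_k\|\ge1$.

If $\|X_k\|<1$, let $j'\le k$ be the first index after $j$ with $\|X_{j'}\|<2$. Then $\sum_{i=j}^{j'-1}a_i\ge2/\Lambda$, and $\chi(\|X_i\|)=1/4$ on these iterations. By (15),
$$
T_k\ge(1-2\lambda)\cdot\frac\lambda2\cdot\frac14\cdot\frac2\Lambda\ge\frac\lambda{5\Lambda}.
$$
Thus $\partial_t\Phi=\lambda\Lambda^{-1/2}\sin T_k\ge c\Lambda^{-3/2}$. ∎

*Proof of Theorem 1.* Take $\Lambda=c_0(1+K\epsilon^4)\log K$ with $c_0$ large. By Lemma 8, the condition of Lemma 9 holds on a set of weight at least $1/4$. Lemma 6 then gives a problem in $\mathcal F(\mathcal O(\Lambda))$ with $\mathcal E_K\ge c\Lambda^{-3}$. ∎

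**Remark 5.** No norm-based rule beats $K^{-1/2}$, even under Assumption 5. Take $f=\lambda(\sigma(x)^2-y^2)/2$ and $\mathcal Y=[-1,1]$, with primal noise $\pm\lambda$. Whenever $I_k\ne\emptyset$,
$$
\mathbb Ex_k^2\ge\frac{\lambda^2}4\sum_{j\in I_k}a_j^2\ge\frac{\lambda^2}{4|I_k|}.
$$
Lemma 7 now gives $K\epsilon^4\ge c$. Both instances used here have margin $1$.

### A.4 Proof of Theorem 2 and Corollary 1

*Proof of Theorem 2.* We return to the notation of Section A.2. Put $v_*=(4\kappa\gamma_x/\gamma_y)^{1/(\alpha-\beta)}$. Let $k_0$ be the first $k<K$ with $v_k\ge v_*$, or $K$ if there is none. The event $\{k\ge k_0\}$ is determined before iteration $k$.

*First phase.* By (4) and (6), $\|\nabla\Phi(\bar x_k)\|^2\lesssim\mathbb E_kH_k$. On every path,
$$
\sum_{k<k_0}H_k\lesssim\sum_{k<k_0}(h_k^x+h_k^y)\le2(v_*+C^2).
$$
Hence $\mathbb E\sum_{k<k_0}\|\nabla\Phi(\bar x_k)\|^2\lesssim1+v_*$.

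*Second phase.* Once $v_k\ge v_*$, the ratio $r_k=b_k/a_k$ satisfies $r_k\ge(\gamma_y/\gamma_x)v_k^{\alpha-\beta}\ge4\kappa$. Use a minimizer $(\hat z,\hat w)$ for $V_{r_k}(\bar z_k)$ as a candidate for $V_{r_k}(\bar z_{k+1})$. Lemma 3 gives
$$
V_{r_k}(\bar z_{k+1})\le V_{r_k}(\bar z_k)-a_kM\big[\langle G_k^x,\bar x_k-\hat x\rangle-\langle G_k^y,\bar y_k-\hat y\rangle\big]+\mathcal O_*(a_k\omega_k(\beta)).
$$
The terms containing $\zeta_k$ have conditional mean zero. By Lemma 4 and Young's inequality, those containing $e_k$ contribute at most $a_k(S/2+\mathcal O_*(\omega_k))$. Since $\omega_k\lesssim\omega_k(\beta)$,
$$
\|\nabla\Phi(\bar x_k)\|^2\lesssim\frac S2\le\mathbb E_k\Big[\frac{U_k-U_{k+1}}{a_k}+\mathcal O_*\Big(\frac{|\log(r_{k+1}/r_k)|}{a_k}+\omega_k(\beta)\Big)\Big],
$$
where $U_k=V_{r_k}(\bar z_k)$.

For $k<K$ we have $1/a_k\lesssim K^\alpha$. Monotonicity of $u_k$ and $v_k$ gives $\sum_{k<K}|\log(r_{k+1}/r_k)|\lesssim\log K$. By Lemma 2(b) and (5),
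$$
\mathbb E\sum_{k=k_0}^{K-1}\|\nabla\Phi(\bar x_k)\|^2\lesssim K^\alpha\log K+K^{1-\beta}.
$$
Adding the two phases proves the theorem. ∎

*Proof of Corollary 1.* (a) Let $s=2/(4+\delta)$ and suppose (2) holds. Apply Theorem 1 with $\epsilon^2=A(\log K)^AK^{-s}$ and let $K\to\infty$. Then $L=K^{1-2s+o(1)}$ and $c_2L^{-3}\le L^{qs}K^{-s+o(1)}$. Thus $s\le(1-2s)(qs+3)$, that is,
$$
q\ge\frac1{1-2s}-\frac3s=\frac4\delta-5-\frac{3\delta}2\ge\frac4\delta-7.
$$

For the upper bound, use Theorem 2 with $\beta=s$, $\alpha=1-s$ and $\gamma_x=\gamma_y=m_0=1$. Here $v_*=(80L)^{1+4/\delta}$. Since $\mathcal E_K\le C^2$, the term $v_*/K$ may be replaced by $\min\{1,v_*/K\}\le(v_*/K)^s$. This gives (2) with $q=4/\delta+\mathcal O(1)$.

(b) For large $K$, Theorem 1 with $\epsilon^2=\Gamma(1)(\log K)^A/\sqrt K$ produces a problem with smoothness at most $c'(\log K)^{2A+1}$. Given a large $L$, choose $K=\lfloor\exp((L/c')^{1/(2A+1)})\rfloor$. That problem then lies in $\mathcal F(L)$, so $\Gamma(L)\ge c_2L^{-3}\sqrt K/(\log K)^A$. ∎

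### A.5 Proof of Theorem 3

Under Assumption 5, $\nabla_yf(x,y^*(x))=0$. By the implicit function theorem, $y^*$ has Jacobian $J(x)=-(\nabla^2_{yy}f)^{-1}\nabla^2_{yx}f$, evaluated at $(x,y^*(x))$. It satisfies $\|J\|\le\kappa$ and is $\mathcal O_*(1)$-Lipschitz by Assumption 2(b). Write $J_k=J(\bar x_k)$.

Expand both partial gradients in $y$ around $y_k^*$. The linear terms cancel in the combination
$$
\nabla_xf(\bar z_k)+J_k^T\nabla_yf(\bar z_k)=\nabla\Phi(\bar x_k)+\mathcal O_*(D_k). \tag{16}
$$

*The projection has a second-order effect.* Write $\bar y_{k+1}=\bar y_k+b_k(G_k^y+\psi_k)$. Then $b_k\|\psi_k\|\le\max_i\operatorname{dist}(\hat y_{i,k},\mathcal Y)$. Each of these distances is $\mathcal O_*(b_k)$ by (7), and it vanishes unless $\|\hat y_{i,k}-y_k^*\|>\ell$. Therefore
$$
\|\psi_k\|\lesssim\max_i\|\hat y_{i,k}-y_k^*\|^2/\ell^2\lesssim D_k+\omega_k. \tag{17}
$$

*A corrected iterate.* Define $\tilde x_k=\bar x_k-\tau_kJ_k^Td_k$, which is determined by the past. By (12), $\|\tilde x_k-\bar x_k\|^2\lesssim\varepsilon_k$. Since
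$$
d_{k+1}-d_k=b_k(G_k^y+\psi_k)+a_kJ_kG_k^x+\mathcal O_*(a_k^2H_k),
$$
the direction $S_k=(\tilde x_k-\tilde x_{k+1})/a_k$ equals
$$
S_k=B_kG_k^x+J_k^T(G_k^y+\psi_k)+\frac{(\tau_{k+1}J_{k+1}-\tau_kJ_k)^Td_{k+1}}{a_k}+\mathcal O_*(\omega_k),
$$
where $B_k=I+\tau_kJ_k^TJ_k\succeq I$.

To bound the fraction, note that
$$
\frac{|\tau_{k+1}-\tau_k|}{a_k}\lesssim\frac1{b_k}\Big(\frac{H_k}{v_k}+\frac{H_k^y}{u_k}\Big)\lesssim\omega_k,\qquad\|J_{k+1}-J_k\|\lesssim a_k,\qquad D_{k+1}\lesssim D_k+\omega_k .
$$
Its squared norm is therefore $\mathcal O_*(\tau_k^2D_k+\omega_k)=\mathcal O_*(\varepsilon_k)$. We also have $\tau_k^2\|\nabla_xf(\bar z_k)-\nabla\Phi(\bar x_k)\|^2\lesssim\varepsilon_k$.

Put $p_k=\nabla\Phi(\tilde x_k)$. Combining these bounds with Lemma 3, (16) and (17) gives
$$
S_k=B_k(p_k+\zeta_k^x)+J_k^T\zeta_k^y+R_k,\qquad\|R_k\|^2\lesssim\varepsilon_k. \tag{18}
$$

*Descent.* By smoothness of $\Phi$,
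$$
\langle p_k,S_k\rangle\le\frac{\Phi(\tilde x_k)-\Phi(\tilde x_{k+1})}{a_k}+\kappa La_k\|S_k\|^2 .
$$
From (18) we get $\mathbb E_k\langle p_k,S_k\rangle\ge\frac34\|p_k\|^2-\mathbb E_k\|R_k\|^2$, and
$$
\|S_k\|^2\le3\|\zeta_k^x\|^2+3\kappa^2\|\zeta_k^y\|^2+\mathcal O_*\big(\|p_k\|^2+\tau_k^2\|\zeta_k^x\|^2+\varepsilon_k\big).
$$
Young's inequality gives $\mathcal O_*(a_k\|p_k\|^2)\le\frac14\|p_k\|^2+\mathcal O_*(a_k^2\|p_k\|^2)$. By (4), (6) and (12), both $a_k^2\|p_k\|^2$ and $a_k\tau_k^2\mathbb E_k\|\zeta_k^x\|^2$ are $\mathcal O_*(\mathbb E_k\varepsilon_k)$. Hence
$$
\tfrac12\|p_k\|^2\le\mathbb E_k\Big[\frac{\Phi(\tilde x_k)-\Phi(\tilde x_{k+1})}{a_k}+\frac{3\kappa L}na_k(h_k^x+\kappa^2h_k^y)+\mathcal O_*(\varepsilon_k)\Big].
$$

Now sum over $k<K$. By Lemma 2(b), the first terms total at most $\Delta(C\sqrt K+\sqrt{m_0})/\gamma_x$. By Lemma 2(a), $\sum_{k<K}a_kh_k^z\le2\gamma_xC\sqrt K+\mathcal O_*(1)$. With Lemma 5,
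$$
\sum_{k<K}\mathbb E\|p_k\|^2\le2C\sqrt K\Big(\frac\Delta{\gamma_x}+\frac{12\gamma_x\kappa^3L}n\Big)+\mathcal O_*(K^{1/3}).
$$
Finally, $\|\nabla\Phi(\bar x_k)\|^2\le2\|p_k\|^2+\mathcal O_*(\varepsilon_k)$. Applying Lemma 5 once more and dividing by $K$ proves the theorem. ∎
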